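# Sharp sample complexity exponents for adaptive localized kernel interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm ALKIA-X approximates a model predictive control (MPC) law on $[0,1]^n$ by adaptive kernel interpolation, at the cost of one solver call per sample. For strictly positive definite, decreasing radial kernels with $1-\tilde k(r)=\mathcal O(r^{2\alpha})$, $0<\alpha\le1$, its known sample bound at tolerance $\epsilon$ is $\mathcal O(\epsilon^{-n/\alpha})$. We show that the exact worst-case exponent, over these kernels and all functions in their reproducing kernel Hilbert spaces, is
$$\max\Big\{n,\ \min\Big\{n+1,\ \frac{2(n+1)}{n-1+4\alpha}\Big\}\Big\}.$$
For $n\ge4$, the worst-case order is therefore $\epsilon^{-n}$ for every such kernel, however rough. For $n\le3$, we construct kernels and functions that attain the larger exponents. We also show that every nonconstant continuous function costs at least order $\epsilon^{-n}$ samples whenever the algorithm's norm estimates are valid. These results count samples; the accuracy guarantee of ALKIA-X retains its original assumptions.

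## I. Introduction

Fast applications of MPC often require an explicit approximation of the feedback law $f$. Tokmak, Fiedler, Zeilinger, Trimpe, and Köhler [1] proposed ALKIA-X for this task. It splits the state space into dyadic cubes and interpolates on each cube with a rescaled radial kernel. Each sample requires solving an optimization problem and is then stored, so the number $N(f,\epsilon)$ of samples determines both offline time and memory.

Suppose that $1-\tilde k(r)$ is of order $r^{2\alpha}$ and that $f$ lies in the reproducing kernel Hilbert space (RKHS). Then [1, Theorem 2] gives $N(f,\epsilon)=\mathcal O(\epsilon^{-n/\alpha})$. This is the size of a full tree whose depth is set by the modulus of continuity of $f$. We determine how far the exponent can be lowered. Define
$$s:=\min\Big\{n+1,\frac{2(n+1)}{n-1+4\alpha}\Big\},\qquad q:=\max\{n,s\}.\tag{1}$$
The answer is $q$, which is listed in Table I.

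| Dimension | Exact worst-case exponent $q$ | Exponent in [1] |
|---|---|---|
| $n=1$ | $\min\{2,1/\alpha\}$ | $1/\alpha$ |
| $n=2$ | $3$ for $\alpha\le\frac14$; $\frac6{1+4\alpha}$ for $\frac14\le\alpha\le\frac12$; $2$ for $\alpha\ge\frac12$ | $2/\alpha$ |
| $n=3$ | $\frac4{1+2\alpha}$ for $\alpha\le\frac16$; $3$ for $\alpha\ge\frac16$ | $3/\alpha$ |
| $n\ge4$ | $n$ | $n/\alpha$ |

*Table I. Sample complexity exponents under Assumptions 1 and 2 below.*

*Related work:* Subsequent work on ALKIA-X improves the estimation of RKHS norms [2]. It also uses a rough Matérn kernel for the reactor example of [1], which makes the range $\alpha<1$ relevant to MPC. We know of no earlier lower bound for the algorithm or improvement of its exponent.

Continuity of RKHS functions is studied in [3], and embeddings under pointwise spectral decay in [4]. Adaptive dyadic approximation goes back to Birman and Solomyak [5]; see also [6]. For Matérn kernels and $n\ge2$, the RKHS embeds into $W^{1,p}$ with $p>n$, so our upper bound for those kernels also follows from that theory and Lemma 1. Our result covers the whole kernel class, without a Sobolev norm equivalence. Saturation of kernel interpolation under proportional rescaling is a known effect [7], and it underlies Theorem 2.

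We use Tomas's decomposition from Fourier restriction theory [8] and Knapp's example (see [9]). Hambrook and Łaba [10] showed with radial measures that restriction estimates based only on ball masses and Fourier decay cannot be improved in general. In the plane, we gain more from the monotonicity of the kernel. That step borrows the idea of integrating a homogeneous function of an analytic function from Pichorides [11].

*Contribution:* Under the kernel assumptions of Section II, we prove the following.

- (R1) Every RKHS function satisfies $N(f,\epsilon)=\mathcal O(\epsilon^{-q})$ up to logarithms, and without logarithms if $s<n$ (Theorem 1).
- (R2) Every nonconstant continuous function needs at least order $\epsilon^{-n}$ samples if the norm estimates are valid. For $f=k(\cdot,0)$, this holds without any condition on the estimates (Theorem 2).
- (R3) For $n\le3$ and each $\alpha$, one fixed kernel and one fixed function need at least order $\epsilon^{-s}$ samples, up to logarithms, for all small $\epsilon$ (Theorem 3).

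The main new tool is a cubic inequality for the spectral measure of a decreasing radial kernel in the plane (Lemma 3).

*Outline:* Section II describes the algorithm. Sections III and IV prove the upper and lower bounds. Section V discusses the consequences for approximate MPC, and Section VI concludes.

*Notation:* We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for open balls, $\hat g(\xi)=\int g(x)e^{-\mathrm i x\cdot\xi}dx$, and $\operatorname{osc}(f;E)=\sup_{x,y\in E}|f(x)-f(y)|$. A cube of level $j$ is a closed dyadic subcube $Q$ of $\mathcal X=[0,1]^n$ with side $\ell_Q=2^{-j}$. Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on $n$, $\alpha$, the kernel, and the hyperparameters.

## II. Problem Setting and Preliminaries

This section states the assumptions, recalls the algorithm, and introduces the spectral representation used later.

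### A. Problem setting

**Assumption 1.** The kernel $k(x,y)=\tilde k(|x-y|)$ is strictly positive definite on $\mathcal X$. The function $\tilde k:[0,\infty)\to(0,1]$ is continuous and strictly decreasing, with $\tilde k(0)=1$.

This is the kernel class of [1]. We denote the RKHS by $\mathcal H_k$, its norm by $\|\cdot\|_k$, and put $\mathfrak K=1-\tilde k$.

**Assumption 2.** For some $\alpha\in(0,1]$, we have $\mathfrak K(r)\le Cr^{2\alpha}$ for all $r\geq0$.

For example, the squared-exponential kernel has $\alpha=1$, and $e^{-r}$ has $\alpha=1/2$.

### B. The algorithm

Fix integers $1\le\underline p<\overline p$ and put $\lambda=2+2^{-\underline p}$. For a cube $Q$, let $X_{Q,p}$ be its uniform grid with $(1+2^p)^n$ points, and write $G_Q=X_{Q,\underline p+1}$. Let $\bar f_Q$ be the mean of $f$ over $X_{Q,\underline p}$, and let $k_Q(x,y)=\tilde k(|x-y|/\ell_Q)$.

ALKIA-X [1, Algorithm 4] starts with $Q=\mathcal X$. On each visited cube, it computes the $k_Q$-norms of the minimum-norm interpolants of $f-\bar f_Q$ on $X_{Q,\underline p}$ and on $G_Q$. Adding $\epsilon2^{-\lambda-1}$ to these norms gives $\gamma_0$ and $\gamma_1$, respectively. The norm estimate and the error factors are
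$$\Gamma_Q=\gamma_0(\gamma_1/\gamma_0)^\lambda,\qquad \theta_p=\min\Big\{1,\sqrt{2\mathfrak K(\sqrt n\,2^{-p-1})}\Big\}.$$

If $\theta_{\overline p}\Gamma_Q>\epsilon$, the cube is *split* and its $2^n$ children are visited. Otherwise it is a *leaf*. On a leaf, the algorithm takes the least $p\ge\underline p$ with $\theta_p\Gamma_Q\le\epsilon$, interpolates $f-\bar f_Q$ on each cell of $X_{Q,p}$, and adds $\bar f_Q$ back. This restates [1, (18), (21)].

Let $N(f,\epsilon)$ be the number of distinct sample points. Every sample lies in $X_{Q,\overline p}$ for some leaf $Q$, and every leaf center is sampled. Hence
$$\#\text{leaves}\le N(f,\epsilon)\le(1+2^{\overline p})^n\,\#\text{leaves},\qquad \#\text{leaves}=1+(2^n-1)\,\#\text{split cubes}.\tag{2}$$

**Lemma 1.** *Let Assumption 1 hold and put $\tau_+=2/\theta_{\overline p}$. A visited cube is split if $\operatorname{osc}(f;G_Q)>\tau_+\epsilon$. There is a constant $\tau_->0$ such that it is a leaf if $\operatorname{osc}(f;G_Q)\le\tau_-\epsilon$.*

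Appendix A contains the proof. In particular, the algorithm terminates for every continuous $f$.

### C. Spectral representation

Choose a smooth, radial, nonincreasing function $\psi\geq0$ that equals $1$ on $B(0,1/4)$ and is supported in $B(0,1/2)$. Put
$$b=\psi*\psi/\|\psi\|_{L^2}^2,\qquad \Phi(x)=\tilde k(|x|)\,b(x).$$
Convolution preserves the class of nonnegative, radial, nonincreasing functions. Thus $b$ and $\Phi$ belong to this class and are supported in $B(0,1)$. Moreover, $\hat b\ge0$ everywhere and $\hat b\ge c$ on $B(0,1)$.

**Lemma 2.** *Let Assumptions 1 and 2 hold. Then $\Phi(x)=\int e^{\mathrm ix\cdot\xi}d\nu(\xi)$ for a radial probability measure $\nu$. The law $\mu$ of $|\xi|$ under $\nu$ satisfies*
$$\mu((u,\infty))\le Cu^{-2\alpha}\quad(u>0),\qquad\text{and}\qquad \Phi(0)-\Phi(x)\le C|x|^{2\alpha}.\tag{3}$$
*On any cube of diameter at most $1/8$, each $f\in\mathcal H_k$ coincides with a function*
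$$F(x)=\int e^{\mathrm ix\cdot\xi}g(\xi)\,d\nu(\xi),\qquad \|g\|_{L^2(\nu)}\le C\|f\|_k.\tag{4}$$

The proof is in Appendix B. Let $\sigma$ be the uniform probability measure on the unit sphere, and put $\Omega_n(r)=\int\cos(r\omega_1)\,d\sigma(\omega)$. We use the standard Bessel bounds
$$|\Omega_n(r)|\le C(1+r)^{-(n-1)/2},\qquad|\Omega_n'(r)|\le C\min\{r,r^{-(n-1)/2}\}.\tag{5}$$

## III. Upper Bound

We explain the approach in Section III-A, estimate exponential sums in Section III-B, and count cubes in Section III-C.

### A. Main idea

By Lemma 1, it suffices to count the cubes on which $f$ oscillates by more than a multiple of $\epsilon$. We divide the spectrum into dyadic shells. Since $\nu$ is a mixture of spherical measures, the contribution of one shell cannot be large at many separated points.

For $n\ge3$, the curvature of the spheres already gives the exact exponent. For $n=2$ and $\alpha\to0$, curvature alone gives $6$. The following lemma uses monotonicity to lower this to $3$.

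### B. Estimates on one frequency shell

**Lemma 3.** *Let $n=2$, and let Assumptions 1 and 2 hold with $\alpha\le1/4$. Divide $(R/2,R]$ into $L$ intervals $I$ of equal length $\Delta=R/(2L)\ge1$. Then*
$$\sum_I\mu(I)^3\le CL^{-3/2}\Delta^{-3\alpha}.$$

Appendix C contains the proof.

**Proposition 1.** *Let Assumptions 1 and 2 hold. Let $R\ge2$ be a power of two, let $x_1,\dots,x_M\in\mathcal X$ have mutual distances at least $1/R$, and let $|c_a|=1$. Put*
$$T(\xi)=\sum_{a=1}^Mc_ae^{\mathrm ix_a\cdot\xi},\qquad E=\int_{R/2<|\xi|\le R}|T|^2d\nu.$$
*Then:*

- *(a) $E\le CR^{1-2\alpha}M$;*
- *(b) $E\le CR^{-2\alpha}M^{(n+3)/(n+1)}$ if $n\ge2$;*
- *(c) $E\le CM^{2n/(n+1)}$.*

*Proof.* Part I groups pairs of points by distance, Part II bounds each group in two ways, and Part III sums the bounds.

*Part I:* Fix $\chi\in C_c^\infty(\mathbb R^n)$ with $\chi(x)=1$ for $|x|\le2\sqrt n$. For $L\in\{1,2,4,\dots,R/2\}$, put $\chi_1=\chi$ and $\chi_L=\chi-\chi(2\,\cdot)$ if $L\ge2$. Telescoping gives $\sum_L\chi_L(Rx/L)=1$ for $|x|\le\sqrt n$.

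For fixed $L$, divide $(R/2,R]$ into $L$ intervals $I$ of length $\Delta=R/(2L)$. For a union $U$ of these intervals, define
$$E_L(U)=\sum_{a,a'}c_a\overline{c_{a'}}\,\chi_L\Big(\frac{R(x_a-x_{a'})}L\Big)\int_{|\xi|\in U}e^{\mathrm i(x_a-x_{a'})\cdot\xi}d\nu(\xi).$$
Then $E=\sum_LE_L((R/2,R])$.

*Part II:* The integral equals $\int_U\Omega_n(\rho|x_a-x_{a'}|)\,d\mu(\rho)$. For $L\ge2$, only pairs at distance at least $L/R$ contribute. Thus (5) gives, for every $L$,
$$|E_L(U)|\le CM^2L^{-(n-1)/2}\mu(U).\tag{6}$$

Next, $b(R(x_a-x_{a'}))=0$ for $a\ne a'$. Hence, for every $\zeta\in\mathbb R^n$,
$$\int_{B(\zeta,R)}|T|^2d\xi\le C\int|T(\xi)|^2\,\hat b\Big(\frac{\xi-\zeta}R\Big)d\xi=C(2\pi R)^nM.\tag{7}$$
Fourier inversion of $\chi_L$ yields
$$E_L(U)=(2\pi)^{-n}\int\hat\chi_L(\eta)\int_{|\xi|\in U}|T(\xi+2\Delta\eta)|^2\,d\nu(\xi)\,d\eta.$$

A box of side $2\Delta$ meets at most $C$ of the shells $\{|\xi|\in I\}$. It contains a fraction at most $CL^{1-n}$ of any centered sphere of radius at least $R/2$. Its intersection with $\{|\xi|\in U\}$ therefore has $\nu$-mass at most $CL^{1-n}\max_{I\subseteq U}\mu(I)$.

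Restrict $\eta$ to a unit box and substitute $\zeta=\xi+2\Delta\eta$. The new variable ranges over a ball of radius $CR$. By (7), the double integral without the factor $\hat\chi_L$ is at most
$$C\Delta^{-n}L^{1-n}\max_{I\subseteq U}\mu(I)\,R^nM.$$
Summing over unit boxes, with the rapid decay of $\hat\chi_L$, gives
$$|E_L(U)|\le CML\max_{I\subseteq U}\mu(I).\tag{8}$$

*Part III:* By (3), (6), and (8),
$$E\le CR^{-2\alpha}\sum_L\min\{M^2L^{-(n-1)/2},ML\}.$$
The second entry of the minimum gives (a). Splitting the sum at $L=M^{2/(n+1)}$ gives (b).

For $n\ge3$, (b) implies (c). For $n=1$, the function $\Phi$ has total variation $2$, so the density $\hat\Phi/(2\pi)$ of $\nu$ is at most $C/|\xi|$. Then (7) gives (c).

For $n=2$, we may decrease $\alpha$ so that $\alpha\le1/4$. Let $U$ be the union of the intervals with $\mu(I)>\mu_*:=\Delta^{-\alpha}M^{1/3}/L$. Lemma 3 gives
$$\mu(U)\le\mu_*^{-2}\sum_I\mu(I)^3\le CL^{1/2}M^{-2/3}\Delta^{-\alpha}.$$
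Apply (6) to $U$ and (8) to the remaining intervals. Both contributions are at most $CM^{4/3}\Delta^{-\alpha}$. Summing over $\Delta=1,2,4,\dots$ proves (c). ∎

### C. Sample complexity

For $H\ge2$, define
$$\mathcal B(H)=\begin{cases}H^n,&s<n,\\ H^q\log^{10}H,&s\ge n.\end{cases}$$
The first case always applies when $n\ge4$. In the second case, $q=s\le4$.

**Proposition 2.** *Let Assumptions 1 and 2 hold, let $\|f\|_k\le1$, and let $0<t\le1/2$. Over all levels together, at most $C\mathcal B(1/t)$ cubes satisfy $\operatorname{osc}(f;Q)>t$.*

*Proof.* Part I counts the large values of one frequency component. Part II converts this into a count of cubes, and Part III adds the components.

*Part I:* Fix a level at which cubes have diameter at most $1/8$. There are at most $C$ cubes up to that level. By Lemma 2, it suffices to treat a function $F$ of the form (4) with $\|g\|_{L^2(\nu)}\le1$.

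Write $F=\sum_{j\ge0}F_j$, where $F_0$ uses the frequencies $|\xi|\le1$ and $F_j$ uses $2^{j-1}<|\xi|\le2^j$. Put $R=2^j$. Each of the functions
$$F_j,\quad R^{-1}\partial_1F_j,\quad\dots,\quad R^{-1}\partial_nF_j$$
has the form (4), with a coefficient of norm at most $1$ supported on the same frequencies. Let $M_j(t)$ count the level-$j$ cubes in which one of them exceeds $t$ in modulus. Cauchy–Schwarz and (3) give
$$M_j(t)=0\qquad\text{for }t\ge C2^{-j\alpha}.\tag{9}$$

Let $j\ge1$. Among the counted cubes, select $M\ge M_j(t)/(2^n(n+1))$ that share the exceeding function and the parities of their $n$ position indices. In each, choose a point $x_a$ where that function exceeds $t$. These points are $1/R$-separated. Choosing $c_a$ to cancel the phases of the values, Cauchy–Schwarz gives $M^2t^2\le E$. Proposition 1 implies
$$M_j(t)\le C\min\Big\{R^{1-2\alpha}t^{-2},\ (R^{-2\alpha}t^{-2})^{\frac{n+1}{n-1}},\ t^{-(n+1)}\Big\},\tag{10}$$
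where the middle entry is omitted for $n=1$.

Put $s'=s$ if $\alpha\le1/2$, and $s'=2n/(n-1+2\alpha)$ otherwise. We claim that
$$M_j(t)\le Ct^{-s'}\qquad\text{for all }j\ge0,\ t>0.\tag{11}$$

- For $j=0$, use $M_0\le1$ and (9).
- For $\alpha\le1/2$ and $s=n+1$, use the last entry of (10). This includes $n=1$.
- For $\alpha\le1/2$ and $s<n+1$, use the first entry if $R\le t^{-4/(n-1+4\alpha)}$, and the middle entry otherwise.
- For $\alpha>1/2$, use $M_j\le R^n$ if $R\le t^{-2/(n-1+2\alpha)}$, and the first entry otherwise.

By (1), $s<n$ implies $s'<n$, while $s\ge n$ implies $s'=q$.

*Part II:* Let $W_j(t)$ count all cubes with $\operatorname{osc}(F_j;Q)>t$. Such a cube of level at most $j$ contains a cube counted by $M_j(t/2)$. Such a cube of level $j+d$ lies in a cube counted by $M_j(2^dt/n)$, by the mean value inequality. Therefore
$$W_j(t)\le(j+1)M_j(t/2)+\sum_{d\ge1}2^{nd}M_j(2^dt/n).$$
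Put $D=C2^{-j\alpha}/t$ with $C$ sufficiently large. By (9), $W_j(t)=0$ if $D\le1$. Otherwise, (9) and (11) give
$$W_j(t)\le Ct^{-s'}\Big(j+1+\sum_{2\le2^d\le D}2^{(n-s')d}\Big).\tag{12}$$

*Part III:* Put $t_j=t/(2(j+1)^2)$. Since $\sum_jt_j<t$, the desired count is at most $\sum_jW_j(t_j)$.

If $s'<n$, then (12) gives
$$W_j(t_j)\le C(j+1)^{2n+1}2^{-j\alpha(n-s')}t^{-n},$$
and the sum is at most $Ct^{-n}$.

If $s'=q\ge n$, only indices $j\le C\log(1/t)$ contribute. Each contributes at most $Ct^{-q}\log^{2q+1}(1/t)$. Since $2q+2\le10$, the claim follows. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold. For all $f\in\mathcal H_k$ and $\epsilon>0$,*
$$N(f,\epsilon)\le C\,\mathcal B\big(2+\|f\|_k/\epsilon\big).$$

*Proof.* By Lemma 1, every split cube has $\operatorname{osc}(f;Q)>\tau_-\epsilon$. For $f\neq0$, apply Proposition 2 to $f/\|f\|_k$ with $t=\min\{1/2,\tau_-\epsilon/\|f\|_k\}$. Then use (2). ∎

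## IV. Lower Bounds

We now match both entries of $q=\max\{n,s\}$. Section IV-B treats $n$, and Section IV-C treats $s$.

### A. Main idea

Because the kernel is rescaled with the cube, the factor $\theta_{\overline p}$ does not decrease under refinement. With valid norm estimates, the algorithm therefore refines until $f$ is nearly constant on each leaf. This forces the exponent $n$.

To obtain $s$, we add small spherical components to the spectrum of a decreasing kernel. Each component allows a function that oscillates along a thin tube. We choose the frequencies so that the oscillation is visible on all coarser dyadic grids.

### B. A lower bound for individual functions

For $y\in[0,1]^{n-1}$, let $\mathcal L_{l,y}$ be the segment across $\mathcal X$ in coordinate direction $l$ whose other coordinates are $y$. Define
$$V(f)=\max_l\int\operatorname{osc}(f;\mathcal L_{l,y})\,dy.$$
This number is positive for every nonconstant continuous $f$.

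**Theorem 2.** *Let Assumption 1 hold and let $f$ be continuous. Then*
$$N(f,\epsilon)\ge\big(V(f)/(\tau_+\epsilon)\big)^n\tag{13}$$
*under either of the following conditions:*

- *(i) $\Gamma_Q\ge\sup_Q|f-\bar f_Q|$ on every leaf. This holds in particular if the norm estimates are valid, that is, $\Gamma_Q\ge\|f-\bar f_Q\|_{k_Q}$ as in [1, Assumption 5].*
- *(ii) $f$ is nonincreasing in every coordinate, as is $f=k(\cdot,0)$.*

*Alternatively, suppose that $f$ is $C^1$ with nonzero gradient near some point and that the output converges uniformly to $f$ as $\epsilon\to0$. Then $N(f,\epsilon)\ge c_f\epsilon^{-n}$ for small $\epsilon$, where $c_f>0$ depends on $f$.*

*Proof.* Part I proves (13) by a length–area argument, and Part II proves the last claim.

*Part I:* Every leaf satisfies $\operatorname{osc}(f;Q)\le\tau_+\epsilon$. Under (i), this follows from $\theta_{\overline p}\Gamma_Q\le\epsilon$. Under (ii), it follows from Lemma 1, because the extrema of $f$ on $Q$ are attained at vertices.

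The oscillation along a segment is at most the sum of the oscillations on the leaves it meets. Integrating over $y$ and applying Hölder's inequality with $\sum_Q\ell_Q^n=1$ gives
$$V(f)\le\tau_+\epsilon\sum_{Q\text{ leaf}}\ell_Q^{n-1}\le\tau_+\epsilon\,(\#\text{leaves})^{1/n}.$$
Now (2) gives (13).

*Part II:* Choose a cube $Q$ and an index $l$ with $|\partial_lf|\ge c_0>0$ on $Q$. Suppose that $f$ is constant on $G_{Q'}$ for some cube $Q'\supseteq Q$, and take the largest such cube. For small $\epsilon$, Lemma 1 shows that $Q'$ is visited. Since $\Gamma_{Q'}=\epsilon2^{-\lambda-1}$, it is a leaf with $p=\underline p$, and the output is constant on it. This contradicts uniform convergence.

Hence $Q$ is visited for all small $\epsilon$. By Lemma 1, all leaves inside $Q$ have side at most $\tau_+\epsilon/c_0$. There are at least $(c_0\ell_Q/(\tau_+\epsilon))^n$ of them. ∎

### C. An extremal kernel and function

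**Theorem 3.** *Let $n\le3$ and $0<\alpha\le1$. There exist a kernel satisfying Assumption 1, with $cr^{2\alpha}\le\mathfrak K(r)\le Cr^{2\alpha}$ on $[0,1]$, and a function $f\in\mathcal H_k$ such that, for any fixed $\underline p,\overline p$ and all sufficiently small $\epsilon$,*
$$N(f,\epsilon)\ge c\,\epsilon^{-s}\log^{-20}(1/\epsilon).$$

*Proof.* Part I constructs the kernel and Part II the oscillating components. Part III combines them with random coefficients to prevent cancellation. Put
$$\beta=\max\Big\{\alpha,\frac{3-n}4\Big\},\qquad\delta=\beta+\frac{n-1}4,\qquad R_j=\frac{2\pi}3\,2^{j+1}.$$
Then $s=(n+1)/(2\delta)$.

*Part I:* For $K>0$, define
$$Z\,\tilde k(r)=\frac K{1+r^{2\alpha}}+e^{-r^2}\sum_{j\ge1}j^{-2}R_j^{-2\beta}\,\Omega_n(R_jr),\tag{14}$$
where $Z$ ensures $\tilde k(0)=1$. Every summand is positive definite on $\mathbb R^n$. The first is strictly positive definite by Schoenberg's theorem, since $v\mapsto(1+v^\alpha)^{-1}$ is completely monotone and nonconstant [12, Chapter 7].

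Since $-(n-1)/2\le2\beta-1\le1$, (5) gives $|\Omega_n'(r)|\le Cr^{2\beta-1}$. The derivative of the second term in (14) is therefore bounded in modulus by
$$Ce^{-r^2}(r^{2\beta-1}+r)\le Cr^{2\alpha-1}(1+r^{2\alpha})^{-2},$$
with $C$ independent of $K$. For large $K$, it follows that $-\tilde k'(r)$ lies between two positive multiples of $r^{2\alpha-1}(1+r^{2\alpha})^{-2}$. Thus $\tilde k$ decreases strictly to $0$, and $\mathfrak K$ has the stated order.

*Part II:* Consider the spherical cap $S_j=\{\omega:|\omega|=1,\ |\omega-e_1|\le R_j^{-1/2}/10\}$. Its measure satisfies $\sigma(S_j)\ge cR_j^{-(n-1)/2}$. Put
$$f_j(x)=e^{-|x|^2}\cdot\sigma(S_j)^{-1/2}\int_{S_j}\cos(R_j\omega\cdot x)\,d\sigma(\omega).$$
The two factors have RKHS norm at most $1$ for the kernels $e^{-|x-y|^2}$ and $\Omega_n(R_j|x-y|)$, respectively.

RKHS norms are submultiplicative for products of kernels, and their squares are subadditive for sums [13]. Hence, for any $Y_j\in[0,1]$,
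$$f=\sum_{j\ge1}Y_j\,j^{-2}R_j^{-\beta}f_j\qquad\text{satisfies}\qquad\|f\|_k^2\le Z\sum_jj^{-2}<\infty.$$

For $x$ in the tube $\mathcal T_j=[0,1]\times[0,R_j^{-1/2}]^{n-1}$ and $\omega\in S_j$,
$$|R_j\omega\cdot x-R_jx_1|\le\tfrac1{200}+\tfrac{\sqrt2}{10}<\tfrac14.$$
Let $Q$ have level $m\le j$ and lower corner $v\in\mathcal T_j$. The points $v$, $v+\ell_Qe_1/2$, and $v+\ell_Qe_1$ belong to $G_Q\cap\mathcal T_j$. Along them, $R_jx_1$ advances in steps of $2^{j-m}\,2\pi/3\equiv\pm2\pi/3\pmod{2\pi}$. So $\cos(R_jx_1)$ is at least $1/2$ at one of these points, $x$, and at most $-1/2$ at another, $y$. Consequently,
$$f_j(x)-f_j(y)\ge cR_j^{-(n-1)/4}.\tag{15}$$

*Part III:* Take the $Y_j$ independent and uniform on $[0,1]$, and put $t_j=j^{-5}2^{-j\delta}$. Conditioning on all coefficients except $Y_j$, (15) gives
$$\mathbb P\big(|f(x)-f(y)|\le t_j\big)\le Cj^{-3}.$$

At least $c2^{j(n+1)/2}$ cubes of level $j$ have their lower corner in $\mathcal T_j$. Their ancestors also have their lower corners there. Call such a level-$j$ cube *bad* if the event above occurs for it or for one of its ancestors. Each is bad with probability at most $Cj^{-2}$. By Markov's inequality, the probability that more than half are bad is also at most $Cj^{-2}$. By the Borel–Cantelli lemma, we can fix the coefficients so that at least half are not bad for every large $j$.

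Given small $\epsilon$, take the largest $j$ with $t_j\ge\tau_+\epsilon$. Then $2^{j\delta}\ge c/(\epsilon\log^5(1/\epsilon))$. By Lemma 1, each of these cubes that is not bad is visited and split. Therefore
$$N(f,\epsilon)\ge c2^{j(n+1)/2}=c(2^{j\delta})^s.$$
Since $5s\le20$, the theorem follows. ∎

## V. Consequences for Approximate MPC

*Number of solver calls:* The three theorems together determine the exponent.

**Corollary 1.** *Fix $n$, $\alpha\in(0,1]$, and the hyperparameters. Over all kernels satisfying Assumptions 1 and 2 and all $f\in\mathcal H_k$,*
$$\max_{k,f}\ \limsup_{\epsilon\to0}\frac{\log N(f,\epsilon)}{\log(1/\epsilon)}=q.$$
*If $s<n$, in particular if $n\ge4$, then $\sup_{\|f\|_k\le1}N(f,\epsilon)$ has exact order $\epsilon^{-n}$ for each such kernel.*

*Proof.* Theorem 1 gives the upper bounds. If $q=n$, apply Theorem 2(ii) to $k(\cdot,0)$, which has norm $1$. If $q>n$, apply Theorem 3. ∎

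Thus the exponent $n/\alpha$ of [1] is sharp for this class exactly when $\alpha=1$, or when $n=1$ and $\alpha\ge1/2$.

*Better norm estimates:* The proofs of Theorem 2(i) and Theorem 3 also apply when $\Gamma_Q$ is replaced by any upper bound on $\|f-\bar f_Q\|_{k_Q}$. With the splitting rule and hyperparameters fixed, even exact local norms cannot remove these lower bounds.

*Memory:* Under Assumptions 1 and 2, split precisely the cubes with $\operatorname{osc}(f;Q)>\epsilon$. By Proposition 2, every $f\in\mathcal H_k$ then has a piecewise constant approximation with uniform error at most $\epsilon$, on a tree of size at most $C\mathcal B(2+\|f\|_k/\epsilon)$.

**Remark 1 (Scope).** Theorem 1 does not assert that the output of ALKIA-X is accurate. That guarantee still uses [1, Assumptions 2 and 5]. Some additional assumption is necessary: for a Matérn kernel of smoothness $\alpha<1$, any deterministic method that is $\epsilon$-accurate on the whole RKHS unit ball needs order $\epsilon^{-n/\alpha}$ samples in the worst case [14]. Our extremal functions belong to the black-box setting of [1]. We do not claim that they arise from a particular MPC problem or that their extrapolated norm estimates are valid.

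## VI. Conclusion

We determined the worst-case sample complexity exponent of ALKIA-X over Hölder continuous, decreasing radial kernels. It always lies between $n$ and $n+1$, and it equals $n$ from dimension four onward. With valid norm estimates, no nonconstant continuous function achieves an exponent below $n$. A faster rate therefore requires changing the algorithm beyond its choice of kernel or norm estimate.

## Appendix A: Proof of Lemma 1

The grids are nested, so $\gamma_0\le\gamma_1\le\Gamma_Q$. Since $k_Q(x,x)=1$, RKHS norms dominate point values. Thus
$$\Gamma_Q\ge\max_{G_Q}|f-\bar f_Q|\ge\tfrac12\operatorname{osc}(f;G_Q),$$
which proves the first claim.

The Gram matrix of $k_Q$ on $G_Q$ is invertible and independent of $Q$. Both interpolant norms are therefore at most $C\operatorname{osc}(f;G_Q)$. Put $\tau_-=2^{-\lambda-1}/C$. If $\operatorname{osc}(f;G_Q)\le\tau_-\epsilon$, then $\gamma_0,\gamma_1\in[\epsilon2^{-\lambda-1},\epsilon2^{-\lambda}]$. Hence $\Gamma_Q\le\epsilon$, and $Q$ is a leaf. ∎

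## Appendix B: Proof of Lemma 2

For points $x_a\in\mathbb R^n$ and complex coefficients $c_a$,
$$\sum_{a,a'}c_a\overline{c_{a'}}\Phi(x_a-x_{a'})=\|\psi\|_{L^2}^{-2}\int\sum_{a,a'}c_a\overline{c_{a'}}\,\psi(x_a-y)\psi(x_{a'}-y)\,\tilde k(|x_a-x_{a'}|)\,dy.$$
For each $y$, only points in $B(y,1/2)$ contribute. This ball fits in a translate of $\mathcal X$, so the integrand is nonnegative. Bochner's theorem now provides $\nu$.

Assumption 2 and $1-b(x)\le C\min\{1,|x|^2\}$ give the second bound in (3). For $|\xi|\ge u$, the average of $1-\cos(x\cdot\xi)$ over $B(0,1/u)$ is at least $c$. Averaging $1-\Phi$ over this ball gives the first bound.

Finally, let all $x_a$ lie in a cube of diameter at most $1/8$. For $y$ within $1/8$ of its center, all factors $\psi(x_a-y)$ equal $1$. Consequently,
$$\Big|\sum_ac_af(x_a)\Big|^2\le\|f\|_k^2\sum_{a,a'}c_a\overline{c_{a'}}k(x_a,x_{a'})\le C\|f\|_k^2\int\Big|\sum_ac_ae^{\mathrm ix_a\cdot\xi}\Big|^2d\nu.$$
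The Riesz representation theorem gives (4). ∎

## Appendix C: Proof of Lemma 3

We study a weighted Fourier transform $A$ of the radial derivative of $\Phi$. Part I uses monotonicity to bound cubic integrals of $A$ from below. Part II uses positive definiteness to place $A$ near a sector. Part III chooses a cubic form that is negative on that sector.

We may assume that $\Phi$ is smooth. Indeed, convolve it with a dilate of $b$ of integral one. This preserves compact support and radial monotonicity, and multiplies $\nu$ by a function with values in $[0,1]$. Both bounds in (3) persist, and the estimates below use only their constants and $\alpha$. As the dilate shrinks, each $\mu(I)$ converges to its original value.

*Part I:* Write $\Phi(x)=\varphi(|x|)$ and put $\kappa=1/3-\alpha$. Define
$$\Lambda(r)=-r^\kappa e^{-r}\varphi'(r)\,\mathbf 1_{r>0}\ge0,\qquad A(z)=\int_0^\infty\Lambda(r)e^{\mathrm izr}dr.$$
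Since $\varphi'(0)=0$, the function $\Lambda$ is $C^1$ with compact support. Thus $A$ is entire and is $\mathcal O(1/|z|)$ in the closed upper half-plane.

For $v\ge1$, we have $r^\kappa e^{-vr}\le Cv^{-\kappa}e^{-vr/2}$. Integration by parts and (3) then give
$$0\le A(\mathrm iy)\le C(1+y)^{-\kappa-2\alpha}=C(1+y)^{-1/3-\alpha}\qquad(y\ge0).$$
Cauchy's theorem on the first quadrant yields
$$\Big|\int_0^\infty A(u)^3du\Big|=\int_0^\infty A(\mathrm iy)^3dy\le C.$$
Since $A(-u)=\overline{A(u)}$ for real $u$, Plancherel's theorem yields
$$\int_0^\infty|A|^2\operatorname{Re}A\,du=\tfrac12\int_{\mathbb R}A^2\overline A\,du=\pi\int(\Lambda*\Lambda)\Lambda\,dr\ge0.$$
Also, $|A(u)|\le A(0)\le C$. Hence every cubic form $P(\zeta)=\sqrt3\,|\zeta|^2\operatorname{Re}\zeta+\operatorname{Re}(w\zeta^3)$ with $|w|\le2$ satisfies
$$\int_1^\infty P(A(u))\,du\ge-C.\tag{16}$$

*Part II:* In the plane, $\Omega_2=J_0$, so $-\varphi'(r)=\int\rho J_1(\rho r)\,d\mu(\rho)$. Fubini's theorem gives
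$$A(u)=\int\rho^{-\kappa}\mathcal J\Big(\frac{u+\mathrm i}\rho\Big)d\mu(\rho),\qquad\mathcal J(z)=\int_0^\infty r^\kappa J_1(r)e^{\mathrm izr}dr.$$
We use the classical formulas
$$J_1(r)=\frac1\pi\int_{-1}^1\frac{v\sin(rv)}{\sqrt{1-v^2}}dv=\sqrt{\frac2{\pi r}}\cos\Big(r-\frac{3\pi}4\Big)+\mathcal O\big(\min\{r^{-1/2},r^{-3/2}\}\big).$$
We also use $\int_0^\infty r^{m-1}e^{\mathrm izr}dr=c_m(-\mathrm iz)^{-m}$ for $m>0$ and $\operatorname{Im}z>0$, with $c_m>0$ and the principal branch.

The first formula for $J_1$ gives $|\mathcal J(z)|\le C|z|^{-1-\kappa}$ for $|z|\ge2$. In the second, the remainder times $r^\kappa$ is integrable, because $\kappa<1/2$. Therefore, uniformly in the open first quadrant,
$$\mathcal J(z)=c'e^{3\pi\mathrm i/4}\big(-\mathrm i(z-1)\big)^{-\kappa-1/2}+\mathcal O(1),\qquad c'>0.$$
The term involving $z+1$ is bounded there and has been absorbed.

For $u\ge1$, apply the first estimate when $\rho\le u/2$ and the second when $\rho>u/2$. We obtain $A=A_0+A_1$, where
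$$A_0(u)=c'e^{3\pi\mathrm i/4}\int_{\rho>u/2}\rho^{1/2}\big(1-\mathrm i(u-\rho)\big)^{-\kappa-1/2}d\mu(\rho)$$
and, by (3),
$$|A_1(u)|\le Cu^{-1-\kappa}\int_{\rho\le u/2}\rho\,d\mu+C\int_{\rho>u/2}\rho^{-\kappa}d\mu\le Cu^{-1/3-\alpha}.\tag{17}$$

Including its prefactor, the integrand defining $A_0$ has argument in
$$\Theta=\Big[\frac\pi3+\frac{\pi\alpha}2,\ \frac{7\pi}6-\frac{\pi\alpha}2\Big].$$
This sector has opening less than $\pi$, so it contains $A_0(u)$. Projection onto its bisector gives
$$|A_0(u)|\ge c\int_{\rho>u/2}\rho^{1/2}(1+|u-\rho|)^{-\kappa-1/2}d\mu(\rho).\tag{18}$$

*Part III:* The product-to-sum formulas give
$$\sqrt3\cos\vartheta+\sin\Big(3\vartheta+\frac\pi3\Big)=-4\sin\Big(\vartheta-\frac\pi3\Big)\sin^2\Big(\vartheta-\frac{2\pi}3\Big).$$
On $\Theta$, this expression is negative except at $\vartheta=2\pi/3$, where it vanishes and $\cos3\vartheta=1$. Subtracting a sufficiently small positive multiple of $\cos3\vartheta$ makes it strictly negative throughout $\Theta$.

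The result is $P(e^{\mathrm i\vartheta})$ for a form $P$ allowed in (16). Thus $P(A_0)\le-c|A_0|^3$. Expanding $P(A_0+A_1)$ and applying Young's inequality gives
$$P(A)\le-c|A_0|^3+C|A_1|^3.$$
Together with (16) and (17), this proves $\int_1^\infty|A_0|^3du\le C$.

For $u\in I$, (18) and $\Delta\ge1$ give $|A_0(u)|\ge cR^{1/2}\Delta^{-\kappa-1/2}\mu(I)$. Cubing, integrating over $I$, and summing yields
$$\sum_I\mu(I)^3\le CR^{-3/2}\Delta^{3\kappa+1/2}=C(\Delta/R)^{3/2}\Delta^{-3\alpha}.$$
Since $\Delta/R=1/(2L)$, the lemma follows. ∎
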